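# A Trust-Region Algorithm with a Freely Decreasing Penalty Parameter for Equality Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** El-Alem's trust-region algorithm for equality constrained optimization lets the penalty parameter decrease, but keeps it above a non-decreasing control sequence. We remove this restriction. After one inexpensive test on the model decrease is added, the parameter may be lowered at every iteration to the least value that the current step admits. Under El-Alem's global assumptions (bounded functions and first two derivatives, uniformly full-rank constraint gradients, bounded model Hessians), the whole sequence of first-order residuals tends to zero, and it falls below $\varepsilon$ within $O(\varepsilon^{-2})$ iterations.

Without the added test, the algorithm can cycle. For that case we give a necessary and sufficient condition on the permitted decreases of the parameter under which termination is guaranteed.

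With the added test, exact Lipschitz continuous Hessians and a suitable initial radius, an approximate second-order point is found within $O(\varepsilon^{-3/2})$ evaluations. Convergence to a limit point that satisfies the second-order sufficiency condition is then q-quadratic. No correction steps are used.

**Key words:** Equality constraints, trust region, non-monotonic penalty parameter, global convergence, evaluation complexity, cycling.

**AMS subject classifications.** 65K05, 90C30, 90C55.

## 1. Introduction

Our subject is the problem

$$(\mathrm{EQ})\qquad \text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ are of class $C^2$ and $1\le m<n$. The $n\times m$ matrix $A(x)=\nabla h(x)$ is taken to have full column rank. Let the columns of $Z(x)$ be an orthonormal basis of the null space of $A(x)^T$. All norms are 2-norms.

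With the Lagrangian $l(x,\lambda)=f(x)+\lambda^Th(x)$ and the least-squares multiplier $\lambda(x)=-(A^TA)^{-1}A^T\nabla f$, put

$$g(x)=\nabla_xl(x,\lambda(x))=ZZ^T\nabla f,\qquad W(x)=\nabla_x^2l(x,\lambda(x)).$$

We measure violation of the first-order and second-order necessary conditions by

$$\sigma(x)=\|g(x)\|+\|h(x)\|,\qquad \nu(x)=\max\{0,-\lambda_{\min}(Z^TWZ)\}.$$

A subscript $k$ denotes evaluation at the iterate $x_k$.

Newton's method for (EQ) is a local method. To globalize it, we restrict the steps to a trust region and judge them by Fletcher's penalty function

$$\Phi(x;r)=L(x)+r\|h(x)\|^2,\qquad L(x)=l(x,\lambda(x)).$$

Each step needs $r$ to exceed a threshold that depends on the step. We ask how much of an earlier, possibly large, threshold must be retained afterwards.

## 2. Globalization with a Non-Monotonic Penalty Parameter

Powell and Yuan (1991)[18] used $\Phi$ in a trust-region method with a non-decreasing parameter. El-Alem (1993)[9] allowed decreases, provided that $r_k$ stays at or above the minimum of a fixed number of preceding values. That minimum never decreases. His global theorem says that the test $\sigma_k<\varepsilon$ is eventually met, and its proof shows that otherwise $r_k$ becomes constant. He obtains $\sigma_k\to0$ and fast local convergence under further hypotheses, which include avoidance of stationary points that fail the second-order sufficiency condition.

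Gomes, Maciel and Martínez (1999)[12] permit a return towards smaller penalties by summable margins. Gomes (2007)[11] uses a piecewise linear merit function built from earlier iterates. Curtis and Nocedal (2008)[6] choose the parameter from an interval whose endpoints only increase. Facchinei et al. (2017)[10] use a penalty only in the analysis of diminishing-stepsize methods. Some of these works cover inequalities or degenerate constraints, which we do not. Chamberlain (1979)[3] showed that variable metric methods can cycle, so some safeguard is to be expected.

For complexity, Goyens, Eftekhari and Boumal (2024)[13] obtained an $O(\varepsilon^{-2})$ first-order bound with Fletcher's function. Dimou and O'Neill (2026)[8] reached $O(\varepsilon^{-3/2})$, together with second-order guarantees and quadratic convergence, using cubic subproblems and correction steps. Pei et al. (2026)[16] obtained the same order under a structural hypothesis on their regularization parameter. In both [8] and [16] the penalty parameter is non-decreasing.

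We keep the trial step, merit function and predicted reduction of [9]. We add the requirement that the model decrease be at least $\kappa_k\|s\|^3$, where

$$\kappa_k=\psi\Big(\sum_{j<k}\|s_j\|^3\Big)$$

and $\psi\ge0$ is concave and non-decreasing. The choice $\psi\equiv0$ switches the test off. The first radius of each iteration is kept above a multiple of $\sigma_k$. Under the global assumptions of [9], we prove the following.

1. If $\psi$ is unbounded, however slowly it grows, decreases of $r_k$ need no restriction. We have $\sigma_k\to0$, with an $O(\varepsilon^{-2})$ iteration bound (Theorem 5.7).

2. Let $\psi$ be bounded, and limit the decreases by $r_k\ge r_{k-1}-\omega_k$, where $\omega_k\in[0,\infty]$. Termination is guaranteed for all problems and tolerances if and only if
$$\inf_{k\ge0}\,(\omega_{k+1}+\dots+\omega_{k+\ell})=0\quad\text{for every }\ell\ge1 \tag{2.1}$$
(Theorems 5.8 and 5.9). This also holds with the radius rule of [9], and hence for that algorithm with only its penalty update changed. Condition (2.1) is much weaker than summability. It admits $\omega_k=1/\log(k+2)$, and it admits complete resets on any set of iterations with unbounded gaps.

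3. Let $\psi$ be positive and unbounded, let the Hessians be exact and Lipschitz continuous, and use the initial radius of Section 6. Then $\sum_k(\sigma_k^{3/2}+\nu_k^3)<\infty$, and the evaluation complexity is $O(\varepsilon^{-3/2})$ (Theorem 6.4). One limit point that satisfies the second-order sufficiency condition forces q-quadratic convergence (Theorem 7.1).

The exponent $3/2$ is optimal already for unconstrained problems of unrestricted dimension; see Carmon et al. (2020)[2]. What is new in item 3 is that it is reached with unrestricted decreases of the parameter and without correction steps.

Several devices come from unconstrained optimization. Cubic decrease tests appear in Curtis, Robinson and Samadi (2017)[7] and in Birgin and Martínez (2017)[1]. Weights driven by accumulated powers of step lengths appear in Gratton, Jerad and Toint (2023)[14]. Radii tied to negative curvature or to the square root of the gradient norm appear in [5] and [15]. Here the cubic test has a different purpose: it replaces the monotonicity of the penalty parameter.

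Sections 3 and 4 give the algorithm and the assumptions. Section 5 contains the global theory, Section 6 the second-order theory, and Section 7 the local analysis. Section 8 concludes.

## 3. The Trust-Region Algorithm

Fix constants

$$\tau\in(0,1],\quad \eta\in(0,1),\quad \Delta_*,\delta>0,\quad K\ge1,\quad\rho\ge0,\quad 0<\gamma_1\le\gamma_2<(1+\tau^2)^{-1/2}.$$

Fix also a concave non-decreasing function $\psi:[0,\infty)\to[0,\infty)$, for example a small multiple of $1+S$.

Iteration $k$ consists of *trials* at $x=x_k$, made with a symmetric matrix $B=B_k$, until one is accepted. Quantities belonging to a general trial carry no index, and those of the accepted trial carry the index $k$. The subscript $+$ denotes evaluation at $x+s$. We write $a=\|h(x)\|$.

### 3.1. Computing the Trial Steps

**Scheme 3.1** (the step of [9]). Given $\Delta\in(0,\Delta_*]$:

- Set $d=-A(A^TA)^{-1}h$ and $\alpha=\min\{1,\tau\Delta/\|d\|\}$, with $\alpha=1$ if $d=0$.
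- Let $t$ be a global minimizer of $(g+\alpha Bd)^Tt+\frac12t^TBt$ subject to $A^Tt=0$ and $\|t\|\le\Delta$.
- Set $s=\alpha d+t$.

The tangential, normal and total model decreases are

$$T=-(g+\alpha Bd)^Tt-\tfrac12t^TBt,\qquad N=a^2-\|h+A^Ts\|^2=\alpha(2-\alpha)a^2,\qquad M=T+N.$$

All three are non-negative.

### 3.2. Testing the Step and Choosing the Radius

The actual reduction is $Ared=\Phi(x;r)-\Phi(x+s;r)$. The predicted reduction of [9, 18] is

$$Pred=-g^Ts-\tfrac12s^TBt-(\lambda_+-\lambda)^T(h+\tfrac12A^Ts)+rN=T+E+rN, \tag{3.1}$$

where

$$E=\tfrac\alpha2d^TBt-(1-\tfrac\alpha2)h^T(\lambda_+-\lambda).$$

**Scheme 3.2** (testing the step). Let $S_k=\sum_{j<k}\|s_j\|^3$ and $\kappa_k=\psi(S_k)$. Accept the trial if

$$M\ge\kappa_k\|s\|^3 \tag{3.2}$$

and

$$Ared\ge\eta\,Pred. \tag{3.3}$$

Otherwise make a new trial with a radius in $[\gamma_1\|s\|,\gamma_2\|s\|]$.

Test (3.2) needs no function evaluation. A rejection multiplies the radius by at most $\theta=\gamma_2\sqrt{1+\tau^2}<1$.

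The first radius $\Delta_k^0$ of iteration $k$ is any number with

$$\min\{\Delta_*,\delta\sigma_k\}\le\Delta_k^0\le\Delta_*. \tag{3.4}$$

In Theorems 5.8 and 5.9 we also allow the rule of [9]. For constants $\eta_2\in(\eta,1)$ and $\gamma_3>0$, and a given $\Delta_0^0$, that rule satisfies $0<\Delta_k^0\le\Delta_*$ and

$$\Delta_{k+1}^0\ge\begin{cases}\Delta_k&\text{if }Ared_k\ge\eta_2Pred_k,\\ \min\{\Delta_k,\gamma_3\|s_k\|\}&\text{otherwise.}\end{cases} \tag{3.5}$$

### 3.3. Choosing the Penalty Parameter

As in [9], we require $r\ge1$ and $Pred\ge\frac r2N$. The least such value is

$$\hat r=\max\{1,-2(T+E)/N\}.$$

If $h=0$, then $N=E=0$ and we put $\hat r=1$.

**Scheme 3.3** (choosing the parameter). Let $r_{-1}=1$ and $R_{k-1}=\max_{-1\le j<k}r_j$. For each trial choose any $r$ with

$$\hat r\le r\le\max\big\{K\hat r,\ \min(r_{k-1}+\rho,\,R_{k-1})\big\}. \tag{3.6}$$

The lower bound involves the current trial only, so $r=\hat r$ is always allowed. The upper bound limits unnecessary increases. With $K=1+\rho$, both the monotone and the non-monotonic update of [9] satisfy (3.6). Indeed, each of them selects either $\hat r+\rho$ or an admissible value no larger than $\min(r_{k-1}+\rho,R_{k-1})$.

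By induction,

$$R_k\le K\max_{0\le j\le k}\hat r_j. \tag{3.7}$$

### 3.4. Statement of the Algorithm

Choose $x_0$. For $k=0,1,\dots$:

1. Stop if $\sigma_k=0$. Otherwise choose $B_k$ and $\Delta_k^0$.
2. Generate trials by Schemes 3.1 and 3.3 until Scheme 3.2 accepts one.
3. Set $x_{k+1}=x_k+s_k$.

For runs that stop, assertions about limits are understood to hold trivially.

## 4. The Global Assumptions

The following assumptions, taken from [9], are in force throughout.

1. All iterates and trial points lie in an open convex set $\Omega$ on which $f$ and $h$ are $C^2$.
2. The functions $f$, $h$ and their first and second derivatives are bounded on $\Omega$.
3. The matrix $A(x)$ has full column rank, and $(A^TA)^{-1}$ is bounded on $\Omega$.
4. The sequence $\{B_k\}$ is bounded.

It follows that $\lambda$, $g$, $\sigma$ and $ZZ^T$ are bounded and Lipschitz continuous on $\Omega$. Also $L$, $W$, $\|s\|$ and $M$ are bounded.

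The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the bounds in the assumptions and on the parameters of the algorithm, including $\psi$. They never depend on $k$ or on the trial.

## 5. Global Convergence Analysis

Section 5.1 collects estimates for a single trial. Section 5.2 bounds the cumulative effect of changing the parameter. The main results are in Section 5.3, and their sharpness is shown in Section 5.4. Among the lemmas of this section, only Lemmas 5.3 and 5.6 use (3.4).

### 5.1. Decrease in the Model

**Lemma 5.1.** *Every trial satisfies*

$$ca\le\|d\|\le Ca,\qquad c\alpha a\le\|s\|\le\sqrt2\Delta,\qquad \alpha a^2\le N\le a^2, \tag{5.1}$$

$$\tau\Delta\le\|s\|\le C\alpha a\quad\text{and}\quad a\|s\|\le CN\qquad\text{if }\alpha<1, \tag{5.2}$$

$$\|h_+-(1-\alpha)h\|\le C\|s\|^2,\qquad |E|\le Ca\|s\|,\qquad Pred\ge\max\{\tfrac r2N,\ M-|E|\}, \tag{5.3}$$

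$$N\ge ca\min\{a,\Delta\},\qquad M\ge c\sigma\min\{\sigma,\Delta\}\ge c\sigma^2\Delta. \tag{5.4}$$

*Moreover, $e=L(x)-L(x+s)-T-E$ satisfies $|e|\le C\|s\|^2$, and*

$$|Ared-Pred|\le|e|+C\|s\|Pred+Cr\|s\|^4. \tag{5.5}$$

*Proof.* We have $A^Td=-h$ and $d\perp t$, and $\alpha\|d\|=\tau\Delta$ when $\alpha<1$. These facts give (5.1) and (5.2). The bounds (5.3) follow from Taylor's theorem, the Lipschitz continuity of $\lambda$, and $r\ge\hat r\ge1$.

Since $\alpha a\ge c\min\{a,\Delta\}$, the first bound in (5.4) holds. Let $q=Z^T(g+\alpha Bd)$, and let $b>0$ bound $\|B_k\|$. The Cauchy decrease estimate of Powell (1975)[17] is

$$T\ge\tfrac12\|q\|\min\{\Delta,\|q\|/b\}.$$

As $\sigma\le\|q\|+Ca$, one of $\|q\|$ and $a$ is at least $c\sigma$. This proves the second bound in (5.4). The third holds because $\sigma$ and $\Delta$ are bounded.

From (3.1),

$$\begin{aligned}e={}&[l(x,\lambda)+g^Ts-l(x+s,\lambda)]+\tfrac12s^TBt+\tfrac\alpha2h^T(\lambda_+-\lambda)\\&-(\lambda_+-\lambda)^T\big(h_+-(1-\alpha)h\big).\end{aligned} \tag{5.6}$$

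Each of the four terms is $O(\|s\|^2)$. Finally,

$$Ared-Pred=e+r\big((1-\alpha)^2a^2-\|h_+\|^2\big).$$

By (5.3), the last term is at most $Cr\big((1-\alpha)a\|s\|^2+\|s\|^4\big)$ in absolute value. By (5.2) and (5.3), $r(1-\alpha)a\|s\|\le CrN\le C\,Pred$. This gives (5.5). □

**Lemma 5.2.** *Fix $\Lambda\ge1$. If $\sigma>0$ and $\|s\|\le\Lambda\sigma$, then, with constants that also depend on $\Lambda$,*

$$\hat r\le C,\qquad \min\{M,Pred\}\ge c\sigma\|s\|,\qquad |Ared-Pred|\le C(1+R_{k-1}\|s\|^2)\frac{\|s\|}{\sigma}Pred.$$

*Proof.* By (5.3) and (5.4), there are $c_1,C_1>0$ with $M\ge c_1\sigma\|s\|$ and $|E|\le C_1a\|s\|$.

If $a\le c_1\sigma/(2C_1)$, then $|E|\le M/2$. Hence $T+E+N/2\ge0$, so $\hat r=1$, and $Pred\ge M/2$.

Otherwise $a\ge c\sigma\ge c\|s\|$, and (5.4) gives $N\ge ca\|s\|$. Then $\hat r\le\max\{1,2|E|/N\}\le C$ and $Pred\ge N/2\ge c\sigma\|s\|$.

In both cases $r\le C+R_{k-1}$ and $\|s\|^2\le C(\|s\|/\sigma)Pred$. Substitute these bounds in (5.5) and use the boundedness of $\sigma$. □

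If $\sigma_k>0$, every trial has $M>0$ and hence $s\ne0$. Lemma 5.2 shows that all sufficiently short steps pass both tests. Thus each iteration ends after finitely many trials.

**Lemma 5.3.** *Every trial of iteration $k$ has $\alpha\ge c(1+\kappa_k)^{-1/2}$.*

*Proof.* If $\alpha<1$, then (5.1) and (5.2) give

$$\|s\|\le C\alpha,\qquad\|s\|^2\le C\alpha N,\qquad\|s\|^3\le C\alpha^2N.$$

By (5.5) and $Pred\ge rN/2$, we get $|Ared-Pred|\le C\alpha\,Pred$. Also $\kappa_k\|s\|^3\le C\kappa_k\alpha^2M$. Therefore every rejected trial has $\alpha\ge c(1+\kappa_k)^{-1/2}$.

The trial that follows a rejection has radius at least $\gamma_1\alpha\|d\|$. Its own factor is thus at least $\min\{1,\tau\gamma_1\alpha\}$. The first trial has $\alpha\ge c$, by (3.4) and $\|d\|\le C\min\{1,\sigma\}$. □

### 5.2. The Behavior of the Penalty Parameter

We do not assume that $\{r_k\}$ is bounded. The next lemma shows that a large threshold can occur only near stationarity, and that the corresponding penalty term is small.

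**Lemma 5.4.** *Every trial satisfies*

$$\hat ra^2\le C(a^2+a\|s\|),\qquad \hat r\sigma^2\le C.$$

*In addition, either $\hat r\le C$ or $\hat rM\le C\|s\|^2$.*

*Proof.* All the assertions hold when $\hat r\le C$. If $\hat r>1$, then

$$T+\tfrac12\hat rN=-E\le Ca\|s\|.$$

For $\alpha<1$, (5.2) now gives $\hat r\le C$. For $\alpha=1$ we have $N=a^2$. Hence $\hat ra\le C\|s\|$ and

$$M\le2T+\hat rN\le Ca\|s\|\le C\|s\|^2/\hat r.$$

Since $M\ge c\sigma^2\Delta$ and $\|s\|^2\le C\Delta$, we also obtain $\hat r\sigma^2\le C$. □

**Lemma 5.5.** *Let $\eta'\in(0,1)$ and $\varepsilon\in(0,1]$. Suppose that $\kappa_k\le\bar\kappa$ and that $\sigma_j\ge\varepsilon$ for all $j\le k$. There is $c>0$, depending also on $\eta'$ and $\bar\kappa$ but not on $\varepsilon$, such that every trial of iteration $k$ with $\|s\|\le c\varepsilon$ satisfies (3.2) and $Ared\ge\eta'Pred$.*

*Proof.* Lemma 5.4 and (3.7) give $R_{k-1}\le C\varepsilon^{-2}$. For $\|s\|\le\varepsilon$, Lemma 5.2 then gives $M\ge c\varepsilon\|s\|$ and $|Ared-Pred|\le C(\|s\|/\varepsilon)Pred$. Both conclusions follow. □

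The following lemma is the central step. Test (3.2) forces the total model decrease to be at least of order $\kappa_kS_k$. Changes of the parameter can supply only an amount of order $\kappa_k^{3/4}S_k$.

**Lemma 5.6.** *If $\psi$ is unbounded, then for every iterate $x_k$ that is reached,*

$$S_k\le C,\qquad\kappa_k\le C,\qquad\sum_{j<k}M_j\le C.$$

*Proof.* Fix $k\ge1$, and write $S=S_k$ and $\kappa=\kappa_k$.

*Constraint values.* By Lemma 5.3, $\alpha_j\ge\beta:=c(1+\kappa)^{-1/2}$ for $j<k$. So (5.3) gives

$$a_{j+1}\le(1-\beta)a_j+C\|s_j\|^2.$$

Let $X=(\sum_{j<k}a_j^{3/2})^{2/3}$. Minkowski's inequality yields $X\le a_0+(1-\beta)X+CS^{2/3}$. Hence

$$\sum_{j<k}a_j^{3/2}\le C(1+\kappa)^{3/4}(1+S). \tag{5.7}$$

*Upper bound on the model decrease.* For $0\le i<k$ we have the identity

$$\sum_{j=i}^{k-1}Ared_j=\Phi(x_i;r_{i-1})-\Phi(x_k;r_{k-1})+\sum_{j=i}^{k-1}(r_j-r_{j-1})a_j^2. \tag{5.8}$$

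By (3.6), $r_j-r_{j-1}\le\rho+K\hat r_j$. Lemma 5.4, the boundedness of $a_j$, and the inequality $a\|s\|\le a^{3/2}+\|s\|^3$ give

$$(r_j-r_{j-1})a_j^2\le C(a_j^{3/2}+\|s_j\|^3),\qquad |E_j|\le C(a_j^{3/2}+\|s_j\|^3).$$

Moreover $M_j\le Ared_j/\eta+|E_j|$, and $\Phi(x_k;r_{k-1})\ge L(x_k)\ge-C$. Taking $i=0$ in (5.8) and using (5.7), we obtain

$$\sum_{j<k}M_j\le C(1+\kappa)^{3/4}(1+S). \tag{5.9}$$

*Lower bound on the model decrease.* Let $\bar s=(\sqrt2\Delta_*)^3$, and suppose that $S\ge\max\{1,4\bar s\}$. Let $i$ be the first index with $S_i\ge S/2$. Then $S_i\le S/2+\bar s\le3S/4$. For $j\ge i$, monotonicity, concavity and $\psi(0)\ge0$ give $\kappa_j\ge\psi(S/2)\ge\kappa/2$. By (3.2),

$$\sum_{j<k}M_j\ge\frac\kappa2(S-S_i)\ge\frac{\kappa S}{8}.$$

Comparison with (5.9) gives $\kappa\le C(1+\kappa)^{3/4}$, so $\psi(S)\le C$. Since $\psi$ is non-decreasing and unbounded, $S\le C$.

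The bound $S\le C$ is trivial when $S<\max\{1,4\bar s\}$. In either case $\kappa=\psi(S)\le C$, and (5.9) completes the proof. □

### 5.3. The Main Global Results

**Theorem 5.7.** *Let the global assumptions hold, let $\psi$ be unbounded, and let the initial radii satisfy (3.4). For every choice of parameters allowed by (3.6), and in particular for $r=\hat r$,*

$$\lim_{k\to\infty}\big(\|Z_k^T\nabla f_k\|+\|h_k\|\big)=0.$$

*For $\varepsilon\in(0,1]$, an iterate with $\sigma_k<\varepsilon$ is reached within $C\varepsilon^{-2}$ iterations, each with at most $C(1+\log(1/\varepsilon))$ trials. If $\Delta_k^0=\min\{\Delta_*,\delta\sigma_k\}$ for all $k$, each iteration has at most $C$ trials.*

*Proof.* Suppose that $\sigma_j\ge\varepsilon$ for all $j<k$. By Lemmas 5.5 and 5.6, every trial rejected in these iterations has $\|s\|\ge c\varepsilon$. Together with (3.4), this gives $\Delta_j\ge c\varepsilon$. The logarithmic bound on the number of trials follows. By (5.4), $M_j\ge c\varepsilon^2$, and Lemma 5.6 gives $k\le C\varepsilon^{-2}$.

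In an infinite run every $\sigma_k$ is positive, so $\liminf\sigma_k=0$. We pass to the full limit by a classical argument (see [4, Section 6.4]). Fix $\varepsilon>0$. When $\sigma_j\ge\varepsilon$, (5.4) gives $M_j\ge c\varepsilon^2\|s_j\|$. Therefore

$$\sum_{j:\ \sigma_j\ge\varepsilon}\|s_j\|<\infty.$$

If $\sigma_k\ge2\varepsilon$, let $i>k$ be the first index with $\sigma_i<\varepsilon$. Lipschitz continuity gives $\varepsilon\le C\sum_{j=k}^{i-1}\|s_j\|$. This sum is bounded by a tail of the convergent series above, so only finitely many such $k$ exist. Hence $\sigma_k\to0$.

Finally, let $\Delta_k^0=\min\{\Delta_*,\delta\sigma_k\}$. Then Lemma 5.2 applies to all trials. It gives $R_k\le C$, and then $\|s\|\ge c\sigma_k$ for every rejected trial. Since $\Delta_k^0\le\delta\sigma_k$, each iteration has at most $C$ rejections. □

The next theorem covers $\psi\equiv0$, for which the acceptance test is that of [9].

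**Theorem 5.8.** *Let the global assumptions hold, let $\psi$ be bounded, and let the initial radii follow either (3.4) or (3.5). Suppose that the parameters satisfy (3.6) and $r_k\ge r_{k-1}-\omega_k$, where $\{\omega_k\}$ satisfies (2.1). Then $\inf_k\sigma_k=0$.*

*Proof.* Suppose that $\sigma_k\ge\varepsilon$ for all $k$, where $\varepsilon\in(0,1]$. In this proof, constants may depend on $\varepsilon$ and $\Delta_0^0$.

Lemma 5.4 and (3.7) give $r_k\le C$. Under (3.4), Lemma 5.5 gives $\Delta_k\ge c$. Under (3.5), apply that lemma with $\eta'=\eta_2$. Every reduction of the radius then follows a step of length at least $c$, so again $\Delta_k\ge c$.

By (5.4), $M_k\ge c_1$ for some $c_1>0$. If $|E_k|\le c_1/2$, then $Pred_k\ge c_1/2$. Otherwise $a_k\ge c$ by (5.3), and $Pred_k\ge N_k/2\ge c$. Thus $Ared_k\ge c$ for all $k$.

Over the indices $j=k+1,\dots,k+\ell$, the total increase of the parameter equals its total decrease plus $r_{k+\ell}-r_k$. It is therefore at most $C+\sum\omega_j$. Identity (5.8) gives

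$$c\,\ell\le C\Big(1+\sum_{j=k+1}^{k+\ell}\omega_j\Big),$$

with constants independent of $k$ and $\ell$. Take the infimum over $k$ and let $\ell\to\infty$. By (2.1), this is a contradiction. □

Theorem 5.8 includes the termination theorem of [9]. In a non-terminating run of that algorithm the parameter is eventually constant [9, Lemma 5.10], so its decreases satisfy (2.1).

### 5.4. Sharpness of the Conditions

The following construction is in the spirit of Chamberlain's examples [3].

**Theorem 5.9.** *Fix the constants of the algorithm, a bounded $\psi$, and either radius rule. Suppose that $\{\omega_k\}$ violates (2.1). There are polynomials $f,h:\mathbb R^2\to\mathbb R$ and a starting point for which the global assumptions hold and the algorithm with*

$$B_k=W_k,\qquad r=\max\{\hat r,\ r_{k-1}-\omega_k\}$$

*cycles through finitely many non-stationary points.*

*Proof.* Put $D=K+1$. Since (2.1) fails, the sums of $\omega_j$ over windows of some fixed length are bounded away from zero. By concatenating windows, we find $\ell$ such that

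$$\omega_{k+1}+\dots+\omega_{k+\ell}\ge2D\quad\text{for all }k\ge0. \tag{5.10}$$

*The constraint.* Let $z_j=(j,0)$ for $0\le j\le\ell$, and let $z_{\ell+1}=z_0$. Define $h(\xi,y)=y+p(\xi)$, where $p$ is a polynomial with

$$p(j)=p'(j)=0\quad(0\le j<\ell),\qquad p(\ell)=1,\qquad p'(\ell)=1/\ell.$$

The steps $s_j=z_{j+1}-z_j$ satisfy $\nabla h(z_j)^Ts_j=-h(z_j)$. Thus $s_j=d_j+t_j$, where $d_j$ is the full normal step and $t_j$ is tangential. We have $t_j=(1,0)$ for $j<\ell$. Also $t_\ell\ne0$, because $(-\ell,0)$ is not parallel to $(1/\ell,1)$.

*The objective.* Set $w=2/\ell$ and $T_j=w\|t_j\|^2/2$. Set $\lambda_0=2(D+T_\ell)$, and $\lambda_j=0$ for $1\le j\le\ell$. By Hermite interpolation, choose a polynomial $f$ with

$$f(z_j)=D-j/\ell\quad(j<\ell),\qquad f(z_\ell)=0,$$

$$\nabla f(z_j)=-wt_j-\lambda_j\nabla h(z_j),\qquad\nabla^2f(z_j)=wI-\lambda_j\nabla^2h(z_j)\qquad(0\le j\le\ell).$$

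At $z_j$ we then have $\lambda=\lambda_j$, $g=-wt_j\ne0$, $W=wI$ and $L=f$. If the radius is large enough, Scheme 3.1 returns $s_j$, with $T=T_j$.

*The reductions.* For $j<\ell$ we have $N=E=0$. At $z_\ell$ we have $N=1$ and $T+E=T_\ell-\lambda_0/2=-D$. This gives the following values.

| Point | $\hat r$ | $Pred$ | $Ared$ |
|---|---|---|---|
| $z_j$, $j\le\ell-2$ | $1$ | $1/\ell$ | $1/\ell$ |
| $z_{\ell-1}$ | $1$ | $1/\ell$ | $1/\ell+K-r$ |
| $z_\ell$ | $2D$ | $r-D$ | $r-D$ |

Start at $z_0$. The parameter equals $1$ until $z_\ell$ is reached, where it becomes $2D$. By (5.10), it is back at $1$ on the next visit to $z_{\ell-1}$. By induction, $Ared\ge Pred>0$ at every step.

*Scaling.* Replace $f(x)$ and $h(x)$ by $f(x/\zeta)$ and $h(x/\zeta)$. This multiplies the points and full steps by $\zeta$, and $g$ by $1/\zeta$. It leaves $T$, $N$, $E$ and the table unchanged. Take $\zeta$ small. Then the full steps fit within any first radius allowed by (3.4). They also fit within $\Delta_0^0$, which (3.5) never reduces because $Ared\ge Pred$. Test (3.2) holds because $\psi$ is bounded.

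So every first trial is accepted and the iterates are periodic. The global assumptions hold on any open disc that contains them. □

Theorems 5.7–5.9 combine into an exact criterion.

**Corollary 5.10.** *Fix $\psi$ and $\{\omega_k\}$. Consider all runs that satisfy the global assumptions, (3.4), (3.6) and $r_k\ge r_{k-1}-\omega_k$. All of them have $\inf_k\sigma_k=0$ if and only if $\psi$ is unbounded or (2.1) holds.*

For $\ell=1$ and bounded $\psi$, the table gives a two-point cycle for every rule with $\hat r\le r\le K\hat r$. This bears on the suggestion in [9, Section 3.3] to make the memory of the update as long as the run. With unlimited memory, that update satisfies $r\le(1+\rho)\hat r$, so it can cycle.

## 6. The Second-Order Analysis

Let $\chi=\max\{\sqrt\sigma,\nu\}$. In this section we add the following.

**Assumption A.** The Hessians of $f$ and of the $h_i$ are Lipschitz continuous on $\Omega$, and $B_k=W_k$. The function $\psi$ is unbounded, with $\psi(0)>0$. The first radius is $\Delta_k^0=\min\{\Delta_*,\delta\chi_k\}$, and the algorithm stops only if $\chi_k=0$.

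Constants may now depend on the Lipschitz constants. Since $\sigma$ is bounded, (3.4) holds with a smaller $\delta$. Lemmas 5.1, 5.3, 5.4 and 5.6 do not use $\sigma_k>0$, so they remain valid. The function $\nu$ is Lipschitz continuous, because $-\nu$ is the least eigenvalue of the Lipschitz matrix function $ZZ^TWZZ^T$.

The first lemma is a global, quantitative form of a cancellation used near a solution in [18] and [9, Lemma 6.10].

**Lemma 6.1.** *Every trial satisfies*

$$|e|\le C(\|s\|M+\|s\|^3),\qquad|E|\le C(N+\|s\|M+\|s\|^4).$$

*Proof.* Expanding $g_+=\nabla_xl(x+s,\lambda)+A_+(\lambda_+-\lambda)$ gives

$$g_+=g+Ws+A(\lambda_+-\lambda)+O(\|s\|^2). \tag{6.1}$$

Since $A_+^Tg_+=0$, we have $A^Tg_+=(A-A_+)^Tg_+$. Therefore

$$\|(I-ZZ^T)g_+\|\le C\|s\|\,\|g_+\|. \tag{6.2}$$

Multiply (6.1) by $d^T$. Using $Z^Td=0$, $A^Td=-h$, (6.2) and $\|g_+\|\le\sigma+C\|s\|$, we obtain

$$h^T(\lambda_+-\lambda)=d^TWs+O\big(a\|s\|(\sigma+\|s\|)\big). \tag{6.3}$$

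The bracket in (5.6) equals $-\frac12s^TWs+O(\|s\|^3)$. After (6.3) is substituted, the quadratic terms in (5.6) cancel, because $s=\alpha d+t$. Hence

$$|e|\le C\big(\|s\|^3+\alpha a\|s\|(\sigma+\|s\|)\big).$$

Now $\alpha a\le C\|s\|$, and $\alpha a\sigma\le C\sigma\min\{\sigma,\Delta\}\le CM$. This proves the first bound.

If $\alpha<1$, then $|E|\le CN$ by (5.2) and (5.3). If $\alpha=1$, then (6.3) gives

$$E=-\tfrac12d^TWd+O(a\sigma\|s\|+a\|s\|^2).$$

The second bound follows from $N=a^2$, $a\sigma\le CM$ and $a\|s\|^2\le a^2+\|s\|^4$. □

**Lemma 6.2.** *We have $R_k\le C$ for all $k$. Every rejected trial satisfies $M\le C\|s\|^3$ and $\Delta\ge c\chi^2$.*

*Proof.* Consider a trial that passes (3.2), so that $\|s\|^3\le M/\psi(0)$. By Lemma 6.1, there is $c_0>0$ such that

$$|E|\le CN+M/2\qquad\text{if }\|s\|\le c_0.$$

For such a step, $-(T+E)\le CN$, so $\hat r\le C$. Also $Pred\ge M/2-CN\ge M/2-C\,Pred$, so $M\le C\,Pred$.

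If instead $\|s\|>c_0$, Lemma 5.4 gives $\hat r\le C$ or $\hat r\le C\|s\|^2/M\le C/(\psi(0)c_0)$. Thus $\hat r\le C$ for every trial that passes (3.2). By (3.6) and (3.7), $R_k\le C$, and $r\le C$ for these trials.

Now consider a rejected trial. If it fails (3.2), then $M\le C\|s\|^3$ by Lemma 5.6. If it passes (3.2) and $\|s\|\le c_0$, then (5.5) and Lemma 6.1 give

$$(1-\eta)Pred<|Ared-Pred|\le C\|s\|Pred+C\|s\|^3.$$

So there is $c_1\in(0,c_0]$ such that $M\le C\,Pred\le C\|s\|^3$ when $\|s\|\le c_1$. When $\|s\|>c_1$, the bound $M\le C\|s\|^3$ holds because $M$ is bounded.

Finally, $T\ge\nu\Delta^2/2$. To see this when $\nu>0$, compare $t$ with a suitably signed direction of least curvature of length $\Delta$. Combining this bound and (5.4) with $M\le C\Delta^3$ gives $\Delta\ge c\nu$ and $\Delta\ge c\sigma$. Hence $\Delta\ge c\chi^2$. □

In particular, each iteration with $\chi_k>0$ ends after finitely many trials.

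**Lemma 6.3.** *For all $k$, $\chi_{k+1}\le C\|s_k\|$.*

*Proof.* We first show that the accepted trial satisfies

$$N\le C\Delta^3,\qquad\text{and}\qquad T\le C\Delta^3\ \text{ if }\alpha=1. \tag{6.4}$$

If it is the first trial, then $\Delta\ge c\chi$. In that case $N\le\chi^4\le C\Delta^3$ and $T\le C\sigma\Delta+\nu\Delta^2/2\le C\Delta^3$.

Otherwise, mark the preceding trial by primes. We have $\gamma_1\|s'\|\le\Delta<\Delta'$, and so $M'\le C\Delta^3$ by Lemma 6.2. Since $\alpha\le\alpha'$, we have $N\le N'$. If $\alpha=1$, then $\alpha'=1$ and the two tangential subproblems have the same objective, so $T\le T'$. This proves (6.4).

Since $\chi$ is bounded, the lemma is immediate for steps longer than any fixed constant. If $\alpha<1$, then $N\ge(\alpha a)^2\ge c\Delta^2$ by (5.1) and (5.2). With (6.4), this gives $\|s\|\ge\tau\Delta\ge c$. We may therefore assume that $\alpha=1$ and that $\|s\|$ is small.

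By the optimality conditions for the trust-region subproblem [4, Corollary 7.2.2], there is $\mu\ge0$ with

$$Z^T(g+Ws+\mu t)=0,\qquad Z^TWZ+\mu I\succeq0,\qquad\mu(\Delta-\|t\|)=0.$$

Hence $\nu\le\mu$ and

$$T=\tfrac12t^T(W+\mu I)t+\tfrac12\mu\|t\|^2\ge\tfrac12\mu\|t\|^2.$$

Either $\mu=0$ or $\|t\|=\Delta$. By (6.4), $\mu\le C\|s\|$ in both cases.

Multiplying (6.1) by $Z^T$ now gives $\|Z^Tg_+\|\le C\|s\|^2$. For small $\|s\|$, (6.2) then gives $\|g_+\|\le C\|s\|^2$. Also $\|h_+\|\le C\|s\|^2$ by (5.3), and $\nu_+\le\nu+C\|s\|\le C\|s\|$. □

**Theorem 6.4.** *Under the global assumptions and Assumption A, for every choice of parameters allowed by (3.6),*

$$\sum_k\big(\sigma_k^{3/2}+\nu_k^3\big)\le C.$$

*In particular, every limit point in $\Omega$ satisfies the second-order necessary conditions. For $\varepsilon\in(0,1]$, an iterate with $\sigma_k<\varepsilon$ and $\nu_k<\sqrt\varepsilon$ is reached after at most $C\varepsilon^{-3/2}$ trials, counting rejected ones.*

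*Proof.* Lemmas 5.6 and 6.3 give $\sum\chi_k^3\le C$. This proves the first two assertions. It also shows that the first index $k_\varepsilon$ with $\chi_{k_\varepsilon}<\sqrt\varepsilon$ is at most $C\varepsilon^{-3/2}$.

Suppose that $k_\varepsilon\ge1$, and put $k=k_\varepsilon-1$. Let $m_j$ be the number of rejections in iteration $j$. Then $\Delta_j\le\theta^{m_j}\delta\chi_j$, so Lemma 6.3 gives $\chi_{j+1}\le C\theta^{m_j}\chi_j$. Multiplying these inequalities,

$$\sqrt\varepsilon\le\chi_k\le C^k\,\theta^{m_0+\dots+m_{k-1}}\chi_0.$$

Hence $m_0+\dots+m_{k-1}\le C(1+k+\log(1/\varepsilon))$. By Lemma 6.2, the radii rejected in iteration $k$ are at least $c\varepsilon$, so $m_k\le C(1+\log(1/\varepsilon))$. Adding the $k_\varepsilon$ accepted trials completes the count. □

Each trial evaluates the problem functions and their derivatives at no more than one new point. So the same bound holds for evaluations.

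## 7. The Local Analysis

Let $x_\star\in\Omega$ be a stationary point at which $Z^TWZ$ is positive definite. The Jacobian of $(x,\lambda)\mapsto(\nabla_xl,h)$ is nonsingular at $(x_\star,\lambda(x_\star))$, and $\lambda(\cdot)$ is continuous. Therefore, near $x_\star$,

$$c\|x-x_\star\|\le\sigma(x)\le C\|x-x_\star\|. \tag{7.1}$$

In this section, constants may depend on $x_\star$ and on the run. The *full step* $\bar s_k$ is the step of Scheme 3.1 with the radius restrictions removed.

Suppose that $Z^TBZ\succeq cI$. Then $T\ge0$ implies $\|t\|\le C\sigma$, so every trial has $\|s\|\le C\sigma$. If also $\sigma$ is small and $\Delta\ge\min\{\Delta_*,\delta\sqrt\sigma\}$, then $\alpha=1$ and $\|t\|<\Delta$. The trial step is then the full step.

**Theorem 7.1.** *Let the global assumptions and Assumption A hold. Suppose that $\{x_k\}$ has a limit point $x_\star\in\Omega$ at which $Z^TWZ$ is positive definite. Then $x_k\to x_\star$ q-quadratically, and for large $k$ the full step is accepted at the first trial.*

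*Proof.* The point $x_\star$ is stationary by Theorem 6.4. Let $x_k$ be close enough to it. The first trial is then the full step, with $\|s\|\le C\sigma_k$ and $M\ge c\sigma_k^2$. By Lemma 6.2, rejection would imply $c\sigma_k^2\le C\sigma_k^3$, which is false for small $\sigma_k>0$.

Lemma 6.3 now gives $\sigma_{k+1}\le C\sigma_k^2$. Since $\|x_{k+1}-x_\star\|\le C\|x_k-x_\star\|$, (7.1) applies at both points. Thus

$$\|x_{k+1}-x_\star\|\le C\|x_k-x_\star\|^2.$$

Once an iterate enters a sufficiently small ball about $x_\star$, all later iterates stay in it and converge. □

The superlinear rate for quasi-Newton matrices is also retained.

**Theorem 7.2.** *Let the global assumptions hold, and let $\min\{\Delta_*,\delta\sqrt{\sigma_k}\}\le\Delta_k^0\le\Delta_*$. Suppose that $x_k$ converges to a stationary point $x_\star\in\Omega$ at which $Z^TWZ$ is positive definite. Suppose also that $Z_k^TB_kZ_k\succeq cI$ for large $k$, and that*

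$$\|Z_k^T(B_k-W(x_\star))\bar s_k\|=o(\|\bar s_k\|).$$

*Then the full step is accepted for all large $k$, and the convergence is q-superlinear.*

*Proof.* For large $k$, Lemma 5.2 applies to every trial. Hence the parameters $r$ are bounded. The first trial is $s=\bar s_k$, and it satisfies $\min\{M,Pred\}\ge c\|s\|^2$. The sequence $\{\kappa_k\}$ is bounded, either because $\psi$ is bounded or by Lemma 5.6. So (3.2) holds for large $k$.

By continuity of the second derivatives, (6.1) holds with remainder $o(\|s\|)$. Since $a\le C\|s\|$, (6.3) holds with remainder $o(\|s\|^2)$. Substitution in (5.6) gives

$$e=\tfrac12t^T(B-W)s+o(\|s\|^2)=o(\|s\|^2).$$

By (5.5), $Ared/Pred\to1$, so the step is accepted.

Finally, $Z^T(g+Bs)=0$ gives $Z^Tg_+=Z^T(W-B)s+o(\|s\|)=o(\|s\|)$. With (6.2) and (5.3), we obtain $\sigma_{k+1}=o(\|s_k\|)=o(\sigma_k)$. Now apply (7.1). □

## 8. Concluding Remarks

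Under the global assumptions, the penalty parameter in this trust-region method can be computed from the current step alone, provided that test (3.2) is used with an unbounded $\psi$. The acceptance rule then retains a single number from the past, $S_k$, and this number stays bounded. For bounded $\psi$, condition (2.1) describes exactly which schedules of permitted decreases guarantee termination.

Theorem 5.8 asserts termination only, not convergence of the whole sequence of residuals. All our results use uniformly full-rank constraint gradients and bounded matrices $B_k$. The complexity constants depend on $\psi$ and may be large when $\psi$ grows slowly. We have not tested the method numerically.
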